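# Small Transfers with Short Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kunimoto, Sun and Xiong obtain mixed-strategy Nash implementation with off-equilibrium transfers below any bound $\tau$ by asking each agent for on the order of $1/\tau$ reports. We ask how long the messages have to be. Fix a finite environment with lotteries and quasilinear utility. With three or more agents, $O(\log\log(1/\tau))$ bits per agent suffice for every lottery-valued, Maskin-monotonic social choice function. For any number of agents from two upward, some such function requires $\log_2\log(1/\tau)-O(1)$ bits. If there is a common worst outcome, $O(\log(1/\tau))$ distinct messages suffice, even with two agents, and this order is exact in Jackson's example. The constructions rest on a nearly common-interest game with $O(\log(1/\tau))$ strategies, in which a fine of $\tau$ at a single cell drives all equilibrium payoffs from one to almost zero.

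## 1 Introduction

A designer who wants every equilibrium of her mechanism to be desirable must somehow destroy the undesirable ones. Maskin (1999) does so with an integer game, which needs infinitely many messages. Jackson (1992) shows that finitely many may not be enough once mixed strategies are counted. Chen, Kunimoto, Sun and Xiong (2022), henceforth CKSX, show that lotteries and off-equilibrium transfers remove this obstacle. With three or more agents, they can also keep the transfers below any bound $\tau>0$.

Jackson's example suggests that money and messages are substitutes, and we study the rate of substitution. The CKSX mechanism follows Abreu and Matsushima (1992, 1994) in cutting the outcome into slices, each worth less than a fine and each governed by its own report. Halving the fines therefore doubles the length of a message and squares the number of messages. It is tempting to think that at least $1/\tau$ messages are needed, since agents must be led across a utility gap of order one by incentives of order $\tau$.

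Our main result (Theorem 1) shows that far fewer will do. In a finite quasilinear environment with three or more agents, every lottery-valued, Maskin-monotonic social choice function (SCF) can be implemented with a number of messages polynomial in $\log(1/\tau)$. Message length thus falls from order $1/\tau$ to order $\log\log(1/\tau)$. Implementation is exact, a pure equilibrium exists, and no transfer is made in any equilibrium, pure or mixed.

This order of length is optimal in the worst case (Theorem 2). If at some state the agents have identical preferences and a worst outcome must be chosen, although a better one is chosen elsewhere, then $\Omega(\log(1/\tau))$ messages are necessary.

We give two extensions. First, with a common worst outcome, $O(\log(1/\tau))$ messages suffice, and two agents are enough (Theorem 3). Jackson's example needs exactly this order (Proposition 1). Second, in the environments of Theorem 2, iterated strict dominance needs at least a power of $1/\tau$ messages (Proposition 2).

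The key device is an *amplifier*. It is built in layers of three rows and four columns, and each layer magnifies a payoff difference produced by the layers inside it. A layer contains outcomes that both agents like, but an arbitrarily small bonus prevents them from settling there. Because the magnifications multiply, logarithmically many layers suffice.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the main result and the lower bound, Section 5 the extensions, and Section 6 concludes. Proofs not given in the text are in the Appendix.

## 2 Related Literature

The closest result is Theorem 3 of CKSX (October 2021 version). We use their notion of implementation and their best challenge scheme, which they credit to Phil Reny. We also use their idea that any unwanted profile should trigger the dictator lotteries of Abreu and Matsushima (1992). What we replace is the slicing argument, whose long chain of eliminations was questioned by Glazer and Rosenthal (1992).

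Banerjee, Chen and Sun (2021) obtain small transfers when agents hold evidence, and Banerjee, Chen and Sun (2025) extend the large-transfer result of CKSX to correlated equilibrium. Saijo (1988) and Segal (2010) study how little communication pure-strategy Nash implementation requires. We know of no earlier work that determines how message length must grow as the transfer bound shrinks.

Each layer of the amplifier contains a version of the cyclic game of Shapley (1964). That a circle of equilibria can disappear under a small perturbation is familiar from index theory (Demichelis and Ritzberger, 2003; Govindan and Wilson, 2005). In the traveler's dilemma (Basu, 1994), small bonuses also produce a large loss, but it takes on the order of $1/\tau$ strategies. Anagnostides et al. (2025) show that very small trembles can *create* distant equilibria in potential games. Full implementation requires instead that all unwanted equilibria be *removed*. Our lower bound is in the spirit of the quantitative Sard theorem of Yomdin (1983).

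## 3 Preliminaries

### 3.1 Environment

There are $I\ge2$ agents, a finite set $A$ of alternatives, and a finite set $\Theta$ of states. The agents commonly know the state and the designer does not. At state $\theta$, agent $i$ values a lottery $\ell\in\Delta(A)$ and a payment $t$ at $v_i(\ell,\theta)+t$, where $v_i$ is an expected utility. An SCF is a map $f:\Theta\to\Delta(A)$.

We choose the unit of money so that $|v_i(a,\theta)-v_i(b,\theta)|\le1$ for all $i,a,b,\theta$. Distance between lotteries is total variation, so it bounds differences in utility. The *type* $\theta_i$ is the vector $v_i(\cdot,\theta)\in\mathbb R^A$, normalized to sum to zero, and $\Theta_i$ is the set of agent $i$'s types. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the environment and on $f$.

### 3.2 Mechanism and Solution

A *game form* consists of finite message sets and a map from message profiles to $\Delta(A)$. A *mechanism* also specifies a payment to each agent at each profile. "Equilibrium" means mixed-strategy Nash equilibrium.

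**Definition 1.** A mechanism *implements $f$ with transfers bounded by $\tau$* if:

1. at every state it has a pure equilibrium;
2. at every state $\theta$, every profile in the support of any equilibrium yields $f(\theta)$ and zero payments;
3. at every profile, each agent's total payment is at most $\tau$ in absolute value.

Let $K_f(\tau)$ be the least $K$ such that some such mechanism has at most $K$ messages per agent, and let $K_f(\tau)=\infty$ if there is none. The required message length is $\lceil\log_2K_f(\tau)\rceil$ bits.

### 3.3 Maskin Monotonicity

A type $r\in\Theta_i$ *challenges* a state $k$ if there is a *test* $(\ell,t)\in\Delta(A)\times\mathbb R$ with
$$k_i\cdot\ell+t\le k_i\cdot f(k)\qquad\text{and}\qquad r\cdot\ell+t>r\cdot f(k).$$
In particular, $k_i$ never challenges $k$.

**Definition 2.** The SCF $f$ is *Maskin-monotonic* if, whenever $f(k)\ne f(\theta)$, some $\theta_i$ challenges $k$.

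This condition is necessary for implementation (Maskin, 1999). Under it, states with the same type profile have the same outcome. We may therefore merge them and regard $\Theta$ as a subset of $\prod_i\Theta_i$.

## 4 Main Result

**Theorem 1.** *Suppose that $I\ge3$ and $f$ is Maskin-monotonic. Then, as $\tau\to0$,*
$$K_f(\tau)=O\big((\log(1/\tau))^{c}\big),\qquad c=216|\Theta|^3.$$
*Hence $O(\log\log(1/\tau))$ bits per agent suffice.*

The CKSX construction gives $K_f(\tau)\le 2^{O(1/\tau)}$, under the additional assumption that the tests involve no money. We build our mechanism in Section 4.1, verify it in Section 4.2, and turn to the lower bound in Section 4.3.

### 4.1 The Mechanism

We first solve an easier problem, in which the transfers may depend on the true state but the game form may not.

**Definition 3.** A game form *$\delta$-reaches* a lottery $\ell$ at state $\theta$ if there are transfers, bounded by $\delta$ in absolute value, under which the game at $\theta$ has exactly one equilibrium, this equilibrium is pure and strict, and its outcome is within $\delta$ of $\ell$.

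#### 4.1.1 The Amplifier

**Lemma 1.** *For each $\delta\in(0,1/3)$ there is a matrix $p$ with entries in $[0,1]$ and $O(\log(1/\delta))$ rows and columns, a cell $o$ with $p(o)=1$, and two bimatrix games $U^+$ and $U^-$ on its cells, such that:*

*(a) all payoffs are nonnegative and within $\delta$ of $p$;*

*(b) the games differ only at $o$, where both players get $1$ in $U^+$ and $1-\delta$ in $U^-$;*

*(c) $o$ is the unique equilibrium of $U^+$, and it is strict;*

*(d) in every equilibrium of $U^-$, both payoffs are at most $2\delta$.*

The proof (Appendix A.1) starts from the single cell $o$ and repeatedly adds the following layer. The entries are common payoffs, in units that change from layer to layer.

$$
\begin{array}{c|c|cccc}
 & \text{old columns} & E & C_1 & C_2 & C_3\\ \hline
\text{old rows} & \text{old game} & 11 & 0&0&0\\ \hline
R_1 & 0 & 12 & -70 & 30 & 30\\
R_2 & 0 & -400 & 30 & -70 & 30\\
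R_3 & 0 & -400 & 30 & 30 & -70
\end{array}
\tag{1}
$$

At $(R_i,C_j)$, a player also receives a bonus $\delta$ if his index exceeds the other's by one, modulo 3. The bonus keeps the players from settling on the entries 30.

If the old game is worth at least 30, they stay in it. If it is worth at most 10, the exit column $E$ draws them out, and every resulting equilibrium gives the column player less than 8. So a high value is preserved and a low value is lowered further.

#### 4.1.2 Reaching Every Social Outcome

The amplifier needs two agents who rank two lotteries in the same way. Among three agents there is always such a pair, but the pair and the ranking depend on the state. The next lemma lets small transfers select among several game forms. We write $[x,y]$ for the segment between two lotteries.

**Lemma 2.** *Let $G_1,\dots,G_n$ be three-agent game forms with at most $K$ messages per agent, and let $0<\varepsilon<1/20$. There is a game form $G$ with at most $4nK^{n^3}$ messages per agent, whose outcomes are mixtures of those of the $G_l$, with the following property. At any state at which every $G_l$ $\varepsilon$-reaches a lottery $x$:*

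*(a) $G$ $20\varepsilon$-reaches $x$;*

*(b) $G$ $20\varepsilon$-reaches $y$, provided that some $G_k$ $\varepsilon$-reaches $y$ and has all its outcomes in $[x,y]$.*

Three applications of Lemma 2 give the following result. Both proofs are in the Appendix.

**Lemma 3.** *Let $I\ge3$. For every small $\delta>0$ there is a game form with $O((\log(1/\delta))^{216|\Theta|^3})$ messages per agent that $\delta$-reaches $f(\theta)$ at every state $\theta$.*

The rest of the construction, and its verification, use only that $I\ge2$, that $f$ is Maskin-monotonic, and that some game form $\delta$-reaches $f(\theta)$ at every $\theta$.

Append to each message of that form a *label* in $\Theta$. Let $W_i^\theta$ be agent $i$'s payoff at $\theta$ under the transfers of Definition 3, minus $\delta$ if his label is not $\theta$. Let $m^\theta$ be the equilibrium of $W^\theta$. For each $\theta$, reset the outcome at $m^\theta$ to $f(\theta)$, leaving all the functions $W_i^k$ unchanged. The resulting game form $(M,g)$ satisfies:

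- **(H1)** $g(m^\theta)=f(\theta)$, and $m_i^\theta\ne m_i^k$ for all $i$ and all $k\ne\theta$.
- **(H2)** $|W_i^\theta(m)-v_i(g(m),\theta)|\le3\delta$ for all $m$.
- **(H3)** The profile $m^\theta$ is the unique equilibrium of $W^\theta$ and is strict. For $k\ne\theta$, the message $m_i^k$ is strictly dominated in $W^\theta$.

#### 4.1.3 Challenges and Dictator Lotteries

Fix $i$ and $k$, and choose a test for each type in $\Theta_i$ that challenges $k$. Lower the payments in these tests slightly, so that each such type still strictly prefers his test to $(f(k),0)$.

If $r$ challenges $k$, let $x_i(k,r)$ be type $r$'s favorite among the lowered tests. Otherwise let $x_i(k,r)=(f(k),0)$. A type that does not challenge $k$ strictly prefers $(f(k),0)$ to every lowered test. By finiteness, there is $\gamma>0$ such that:

- **(C)** Type $r$ weakly prefers $x_i(k,r)$ to $x_i(k,r')$. He prefers it by at least $\gamma$ if exactly one of $r,r'$ challenges $k$.

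Put $x_i(m,r)=x_i(k,r)$ if $m=m^k$, and $x_i(m,r)=(g(m),0)$ if $m$ is none of the $m^k$.

Let $\bar\ell$ be the uniform lottery, and define
$$y_i(r)=\Big(\bar\ell+\frac{r}{|A|},\ -\frac{\|r\|_2^2}{2|A|}\Big).$$
Type $\theta_i$ values this at $(\theta_i\cdot r-\|r\|_2^2/2)/|A|$, which is uniquely maximized at $r=\theta_i$.

#### 4.1.4 Message Space

Agent $i$ sends $m_i\in M_i$ and a *report* $\rho_i=(\rho_{i1},\dots,\rho_{iI})\in\prod_j\Theta_j$. A profile is *calm* if $m=m^k$ for some $k$ and no $\rho_{ii}$ challenges $k$. Otherwise it is *disturbed*. Let $D$ be the indicator of a disturbed profile.

#### 4.1.5 Allocation Rule

Let $0<\eta\le\delta<1/(2I)$, with $\eta$ to be chosen below. The allocation is
$$(1-I\delta-I\eta D)\,g(m)+\delta\sum_jx_j(m,\rho_{jj})+\eta D\sum_jy_j(\rho_{jj}).\tag{2}$$
The payments in $x_j$ and $y_j$ go to agent $j$. They are made with certainty, scaled by the displayed weights.

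#### 4.1.6 Transfer Rule

Let $V_i^k(m)$ be agent $i$'s utility from (2) at state $k$ when everyone reports $k$. Set $\Delta_i^k=W_i^k-V_i^k$, which is $O(\delta)$ by (H2). For $k\in\Theta$, define
$$T_i(m,k)=\begin{cases}\Delta_i^k(m)-\Delta_i^k(m^l)&\text{if }m_{-i}=m_{-i}^l\text{ for some }l\in\Theta,\\ \Delta_i^k(m)&\text{otherwise.}\end{cases}$$
By (H1), there is at most one such $l$. For a type profile $k\notin\Theta$, set $T_i(m,k)=0$. In addition to (2), agent $i$ receives
$$T_i(m,\rho_{i+1})-\eta D\cdot\#\{j\ne i:\rho_{ij}\ne\rho_{jj}\},\tag{3}$$
where $i+1$ is taken modulo $I$.

Total payments are $O(\delta)$. At a calm profile with $m=m^k$, the outcome is $f(k)$ and all payments are zero.

### 4.2 Proof of Theorem 1

Labels and reports multiply the number of messages by a constant, and payments are bounded by $\tau$ when $\delta$ is a small constant multiple of $\tau$. By Lemma 3, it remains to check conditions 1 and 2 of Definition 1. Fix the true state $\theta$. We show that reports are truthful when they matter, that equilibrium profiles are calm, and that the outcome is $f(\theta)$.

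#### Step 1: Truthful Reports

**Claim 1.** *For small enough $\eta$, the following hold at every profile.*

*(a) Replacing a false $\rho_{ii}$ by $\theta_i$ never lowers agent $i$'s payoff. It raises his payoff if the profile is disturbed before or after the change.*

*(b) If all other agents report $\theta$, then $\rho_i=\theta$ is optimal given $m$. It yields $W_i^\theta(m)$ plus a term that depends only on $m_{-i}$.*

*Proof.* Agent $i$'s report does not enter $T_i(m,\rho_{i+1})$. If the change leaves $D$ fixed, it affects his payoff only through $x_i$ and $y_i$. The first effect is nonnegative by (C), and the second is positive when $D=1$.

If $D$ changes, then $m=m^k$ for some $k$, and exactly one of the two reported types challenges $k$. By (C), he gains at least $\delta\gamma$ through $x_i$. All other effects are $O(\eta)$, so (a) holds for small $\eta$.

Part (b) follows from (a), from the fine in (3), and from the definition of $T_i$. ∎

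By Claim 1(b) and (H3), it is a pure equilibrium for each agent to send $(m_i^\theta,\theta)$.

Now let $\sigma$ be any equilibrium. Call a message in the support of $\sigma_i$ *exposed* if it produces a disturbed profile with positive probability against $\sigma_{-i}$.

**Claim 2.** *Every exposed message reports $\theta$.*

*Proof.* By Claim 1(a), an exposed message of agent $i$ has $\rho_{ii}=\theta_i$. All messages in a disturbed profile in the support of $\sigma$ are exposed, so such a profile has $\rho_{jj}=\theta_j$ for every $j$. For $j\ne i$, the entry $\rho_{ij}$ affects agent $i$'s payoff only through the fine in (3). An exposed message must therefore have $\rho_{ij}=\theta_j$. ∎

#### Step 2: No Disturbance

**Claim 3.** *Every profile in the support of $\sigma$ is calm.*

*Proof.* Suppose that a disturbed profile has positive probability.

*Case 1: every message in every agent's support is exposed.* Then everyone reports $\theta$. By Claim 1(b), the distribution of $m$ is an equilibrium of $W^\theta$, so $m=m^\theta$ with probability one. No $\theta_i$ challenges $\theta$, so the profile is calm, a contradiction.

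*Case 2: some agent $i$ has an unexposed message in his support.* Its first component is $m_i^k$ for some $k$. By (H1), each $j\ne i$ sends, with probability one, $m_j^k$ and an own type that does not challenge $k$. On the support of $\sigma$, then, $D$ depends only on agent $i$'s message. Hence all messages of the other agents are exposed, and these agents report $\theta$.

By Claim 1(b), every $m_i$ that agent $i$ uses is a best reply to $m_{-i}^k$ in $W^\theta$. One of them is $m_i^k$, so (H3) gives $k=\theta$. Strictness then implies that he always sends $m_i^\theta$. His exposed messages report $\theta$ and so do not challenge $\theta$. Again every profile is calm, a contradiction. ∎

#### Step 3: The Social Outcome

Take a profile in the support of $\sigma$. By Claim 3, it has $m=m^k$ for some $k$, and it yields $f(k)$ with zero payments. If some $\theta_i$ challenged $k$, Claim 1(a) would give agent $i$ a profitable deviation. So none does, and Maskin monotonicity gives $f(k)=f(\theta)$. This proves Theorem 1. ∎

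### 4.3 A Matching Lower Bound on Message Length

**Theorem 2.** *Let $I\ge2$. Suppose that at some state all agents have the same utility function $v$, and the lottery chosen by $f$ there minimizes $v$ over $\Delta(A)$. Suppose also that some other value of $f$ does not minimize $v$. Then $K_f(\tau)=\Omega(\log(1/\tau))$. Hence some agent needs $\log_2\log(1/\tau)-O(1)$ bits.*

The proof (Appendix A.4) forces the agents to put a little probability on a profile that they like, and follows a path of equilibria as this probability falls to zero. The length of the path is at most exponential in the number of messages. This limits how much utility can be lost along it.

**Example 1** (Jackson, 1992, Example 4). There are two agents, two states $\theta,\theta'$, and four alternatives.

- Agent 1 ranks $a\succ b\succ c\sim d$ at both states.
- Agent 2 ranks $a\succ b\succ d\succ c$ at $\theta$, and $b\succ a\succ c\sim d$ at $\theta'$.

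The SCF with $f(\theta)=a$ and $f(\theta')=c$ is Maskin-monotonic, because agent 2 can use $b$ as a test against $\theta$ and $d$ as a test against $\theta'$.

Now give each of $I$ agents the utility function of agent 2. The SCF remains Maskin-monotonic, and Theorem 2 applies at $\theta'$. So the order $\log\log(1/\tau)$ in Theorem 1 cannot be improved for any $I\ge3$.

## 5 Extensions

### 5.1 A Common Worst Outcome

With a common worst outcome, we can match Theorem 2 in the number of messages as well as in their length.

**Theorem 3.** *Let $I\ge2$ and let $f$ be Maskin-monotonic. Suppose that a lottery $w$ satisfies $v_i(w,\theta)\le v_i(f(k),\theta)$ for $i=1,2$ and all $k,\theta\in\Theta$. Then $K_f(\tau)=O(\log(1/\tau))$.*

*Proof.* Agent 1 names a state and a row of the amplifier, and agent 2 names a state and a column. Any other agent has a single message. If both name $k$, the outcome is $pf(k)+(1-p)w$. Otherwise it is $w$.

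At state $\theta$, put $\lambda_i^k=v_i(f(k),\theta)-v_i(w,\theta)\in[0,1]$. Choose transfers so that the payoff of agent $i\in\{1,2\}$, net of $v_i(w,\theta)$, is the sum of:

- $5\delta$ if he names $\theta$;
- $(\lambda_i^\theta+\delta)U_i^+$ if both name $\theta$;
- $(\lambda_i^k+\delta)U_i^-$ if both name the same $k\ne\theta$.

These transfers are at most $8\delta$ in absolute value.

Suppose that an agent names some $k\ne\theta$ with positive probability in an equilibrium. If the other agent never names $k$, he earns zero by doing so. Otherwise their strategies conditional on naming $k$ form an equilibrium of $U^-$, and he earns at most $4\delta$. Naming $\theta$ earns at least $5\delta$, a contradiction.

So both name $\theta$, and by Lemma 1(c) they play $o$. This equilibrium is strict, so the form $8\delta$-reaches $f(\theta)$ at $\theta$. The remaining construction of Section 4.1 and the proof in Section 4.2 now apply. ∎

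Jackson shows that no finite mechanism without transfers implements the SCF of Example 1 in mixed strategies. The next result gives the exact rate at which finiteness is lost. The upper bound is Theorem 3 with $w=c$, and the lower bound is proved in Appendix A.5.

**Proposition 1.** *In Example 1, for every cardinal representation of the preferences, $K_f(\tau)$ is bounded above and below by positive multiples of $\log(1/\tau)$ as $\tau\to0$.*

### 5.2 Iterated Strict Dominance

The saving cannot be obtained under the solution concept of Abreu and Matsushima (1992).

**Proposition 2.** *Under the hypotheses of Theorem 2, consider a mechanism with transfers bounded by $\tau$ in which, at each state $\theta$, every profile that survives iterated strict dominance yields $f(\theta)$. Then some agent has $\Omega(\tau^{-1/I})$ messages.*

*Proof.* Work at the state with common utility $v$, normalized to have minimum zero. Some profile has utility at least $\kappa>0$, where $\kappa$ depends only on $v$ and $f$. Starting there, let the agents take turns playing best replies, with a fixed rule for breaking ties. Each move lowers $v$ by at most $2\tau$.

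With at most $K$ messages per agent, the process enters a cycle within $IK^I$ moves. Every message on the cycle is a best reply to messages on the cycle, so all of them survive. Thus $v=0$ on the cycle, and $\kappa\le2\tau IK^I$. ∎

## 6 Concluding Remarks

With three or more agents, the worst-case cost of limiting transfers to $\tau$ is of order $\log\log(1/\tau)$ bits. The result is asymptotic. Our constants are large, and the amplifier relies on the agents playing an equilibrium, so we do not claim that the mechanism is easier to play than that of CKSX.

Two questions remain open. Without a common worst outcome, our bounds place the worst-case *number* of messages between $\log(1/\tau)$ and a power of it. We also do not determine the rate for correlated equilibrium.

## A Appendix

### A.1 Proof of Lemma 1

Define
$$\alpha_0=1-\delta,\qquad e_k=\frac{\alpha_k(1-\alpha_k)}{500},\qquad\alpha_{k+1}=\alpha_k-2e_k.$$
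Stage 0 is the single cell $o$, with the payoffs in (b). Stage $k+1$ is obtained from stage $k$ by adding the layer (1) to both games, where a table value $z$ stands for the payoff $\alpha_k+(z-10)e_k$. The bonus is $\delta$ in table units.

The new entries of $p$ are the new payoffs without the bonus. They lie in $[\alpha_k-410e_k,\ \alpha_k+20e_k]\subset[0,1]$. So (a) and (b) hold at every stage.

We prove by induction that stage $k$ has the following properties.

1. In either game, against any mixed strategy, each player has a reply worth at least $\alpha_k-9e_k$.
2. The cell $o$ is the unique equilibrium of $U^+$, and it is strict.
3. In every equilibrium of $U^-$, the column player gets at most $\alpha_k$.

They hold at stage 0. Assume them at stage $k$, and work in table units. In the old game, each player can secure 1 against any mixed strategy. The cell $o$ is worth at least 30 in $U^+$, and equilibria of $U^-$ give the column player at most 10.

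Take an equilibrium of either enlarged game. Let $x_0$ and $y_0$ be the probabilities of old rows and old columns, and let $x_i,y_j,y_E$ be those of $R_i,C_j,E$. We use two observations.

- By playing old strategies, the row player can get at least $y_0$ and the column player at least $x_0$. This holds against arbitrary mixed strategies.
- If $x_0,y_0>0$, the strategies conditional on being old form an equilibrium of the old game. The reason is that a player's old strategies all earn the same against each new strategy of his opponent.

**Case 1: $y_E=0$.** We show that $x_0=y_0=1$.

Suppose that $x_0,y_0<1$. The conditional distributions $\xi$ on the $R_i$ and $\psi$ on the $C_j$ then form an equilibrium of the symmetric $3\times3$ block. There, index $i$ earns $30-100\psi_i+\delta\psi_{i-1}$ against $\psi$.

If $\psi$ has a zero coordinate, some index earns more than 30, so $\xi_i>0$ implies $\delta\psi_{i-1}>100\psi_i$. This inequality cannot hold for all $i$. Hence $\xi$ also has a zero coordinate, and the symmetric implication holds too. Then
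$$\xi_i>0\ \Rightarrow\ \psi_{i-1}>0\ \Rightarrow\ \xi_{i-2}>0,$$
which gives $\xi$ full support, a contradiction.

So $\psi$ has full support, and likewise $\xi$. Indifference makes both uniform. Each $R_i$ then earns $(1-y_0)(\delta-10)/3<0$, which is less than the row player can secure. Therefore $x_0=1$ or $y_0=1$. The other player then gets at least 1 from an old strategy and 0 from any $R_i$ or $C_j$, so $x_0=y_0=1$.

**Case 2: $y_E>0$.** We show that $x_0,y_0>0$.

Put $z=x_2+x_3$. Column $E$ earns $11x_0+12x_1-400z$. The mixture $\frac12C_2+\frac12C_3$ earns at least $30x_1-20z$, which is strictly more if $x_0=0$. Hence $x_0>0$.

The mixture $\frac1{12}E+\frac{11}{12}C_1$ earns at most
$$\tfrac1{12}(11x_0-758x_1-59z)<x_0.$$
So $E$ and $C_1$ are not both best replies, and $y_1=0$. If $y_0=0$, then $R_1$ earns at least $12y_E$ while old rows earn $11y_E$, contradicting $x_0>0$. Hence $y_0>0$.

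**Property 2.** Consider $U^+$. In Case 2, conditional play in the old game is $o$. Mixing the column of $o$, $C_2$ and $C_3$ with weights $\frac12,\frac14,\frac14$ earns at least $15x_0+15x_1-10z$, which is strictly more than $E$ earns. So Case 1 holds and the equilibrium is $o$. It is strict because the new entries in its row and column are at most 11.

**Property 3.** Consider $U^-$. Case 1 is impossible, since $E$ would earn $11>10$. In Case 2 an old column is used, so the column player's payoff $u$ satisfies $u\le10x_0$.

If no $C_j$ were used, $R_2$ and $R_3$ would earn negative payoffs. Then $z=0$, and $E$ would earn $11x_0+12x_1>u$. So some $C_j$ is used, and $u\le31(1-x_0)$. The two bounds give $u\le310/41<8$, and the table value 8 stands for $\alpha_{k+1}$.

**Property 1.** Each player can secure the table value 0, which stands for $\alpha_k-10e_k=\alpha_{k+1}-8e_k$. Since $e_{k+1}/e_k\ge\alpha_{k+1}/\alpha_k\ge249/250$, this is at least $\alpha_{k+1}-9e_{k+1}$. The induction is complete.

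Finally,
$$\frac{\alpha_{k+1}}{1-\alpha_{k+1}}=\frac{\alpha_k}{1-\alpha_k}\Big(1-\frac1{250+\alpha_k}\Big)\le\frac{250}{251}\cdot\frac{\alpha_k}{1-\alpha_k}.$$
So $\alpha_k\le\delta$ at $k=\lceil502\ln(1/\delta)\rceil$, and we stop there. The two players' payoffs differ by at most $\delta$ in every cell, so property 3 gives (d). ∎

### A.2 Proof of Lemma 2

**The game form.** A *cell* is a triple $\zeta\in\{1,\dots,n\}^3$. It holds a copy of $G_l$ if at least two of its coordinates equal $l$, and a copy of $G_1$ otherwise. Agent $i$ sends:

- a name $z_i\in\{1,\dots,n\}$;
- two flags $e_i^1,e_i^3\in\{0,1\}$;
- a message $m_i^\zeta$ for every cell $\zeta$.

Independently across agents, the designer replaces each name by a uniform draw with probability $\varepsilon$. She then carries out the outcome of the resulting cell. Thus $\zeta$ is selected with probability
$$\omega(\zeta\mid z)=\prod_i\big((1-\varepsilon)\mathbf 1[\zeta_i=z_i]+\varepsilon/n\big)>0.$$

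**The transfers.** We prove (b) first, and suppress the state. Call $(k,k,k)$ the *center*. A *dissent cell of agent $j$* differs from the center in coordinate $j$ only. The center and the dissent cells all hold $G_k$. Let $b_j=x$ if $v_j(x)\le v_j(y)$, and $b_j=y$ otherwise.

Say that agent $i$ *sees* flag $s$ if $e_j^s=1$ for some $j\ne i$. Define his *target* $\ell_i(\zeta)$ to be:

- $y$ at the center, if he does not see flag 1;
- $b_j$ at a dissent cell of any agent $j$, if he does not see flag 3;
- $x$ in all other cases.

Let $t^{\zeta,\ell}$ be transfers with which the form in cell $\zeta$ $\varepsilon$-reaches $\ell$. Let $d_{-i}$ be the number of agents other than $i$ whose name is not $k$. Pay agent $i$
$$-15\varepsilon\,\mathbf 1[z_i\ne k]+\sum_\zeta\omega(\zeta\mid z)\,t_i^{\zeta,\ell_i(\zeta)}(m^\zeta)+\varepsilon\sum_{s\in\{1,3\}}e_i^s(d_{-i}-s\varepsilon).\tag{4}$$
This is at most $20\varepsilon$ in absolute value.

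Fix an equilibrium. Put $q_i=\Pr(z_i\ne k)$ and $Q=q_1+q_2+q_3$.

**Flags.** An agent's own flags affect his payoff only through the last term of (4). So he surely sets $e_i^s=1$ if $Q-q_i>s\varepsilon$, and surely sets $e_i^s=0$ if $Q-q_i<s\varepsilon$. At least two agents have $q_i\le Q/2$. Hence everyone sees flag $s$ if $Q>2s\varepsilon$, and nobody sees it if $Q<s\varepsilon$.

**Cells.** Say that $\zeta$ is *settled at $\ell$* if all three targets there equal $\ell$ with probability one. In that case, reweight each agent's strategy by his factor in $\omega(\zeta\mid z)$, and take the marginal on $m_i^\zeta$.

The factors are positive, $\omega$ is their product, and payoffs are additive across cells. So every $m_i^\zeta$ in use is a best reply to the reweighted marginals in the cell's game with transfers $t^{\zeta,\ell}$. These marginals therefore form its unique equilibrium. Thus, with probability one, $m^\zeta$ is that pure equilibrium, and its outcome is within $\varepsilon$ of $\ell$.

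**Names.** Suppose that agent $i$ uses a message with $z_i\ne k$, and let him change only his name, to $k$. He saves $15\varepsilon$ in the first term of (4) and loses at most $2\varepsilon$ in the second. The third term is unchanged. We show that he loses at most $10\varepsilon$ in utility from the outcome, which is a contradiction.

If $Q>6\varepsilon$, all cells are settled at $x$, and the loss is at most $2\varepsilon$.

Suppose that $Q\le6\varepsilon$. There are two possibilities.

- If $b_i=x$ or $Q<3\varepsilon$, his dissent cells are settled at his worse endpoint $b_i$.
- Otherwise $b_i=y$ and $Q>2\varepsilon$, so the center is settled at his better endpoint $x$.

All outcomes of $G_k$ lie in $[x,y]$. In both cases, therefore, with probability one he values the center's outcome at least as much as that of any of his dissent cells, minus $\varepsilon$.

With probability at least $1-6\varepsilon$, both other agents name $k$. In that event, his change moves a weight of at least $1-3\varepsilon$ from one of his dissent cells to the center. His loss is at most $6\varepsilon+3\varepsilon+\varepsilon=10\varepsilon$.

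**Conclusion.** We have shown that $Q=0$. Hence all flags are zero and all cells are settled, with the center settled at $y$. This identifies a single pure profile, which is an equilibrium by Nash's existence theorem. Its outcome is within $4\varepsilon$ of $y$.

The equilibrium is strict. Whatever name an agent sends, his equilibrium flags and cell messages are uniquely optimal. Given these, the calculation above shows that $k$ is strictly his best name.

For (a), take $k=1$ and make every target $x$. All cells are then settled, and the loss from changing a name is at most $2\varepsilon$ for any $Q$. The rest of the argument is unchanged. ∎

### A.3 Proof of Lemma 3

Agents other than 1, 2 and 3 get a single message. For lotteries $a,b$ and agents $i<j\le3$, define a game form $L_{ij}(a,b)$ as follows. Agent $i$ chooses a row of the amplifier or vetoes. Agent $j$ chooses a column or vetoes. The third agent has a single message. The outcome is $pa+(1-p)b$, where $p=0$ after any veto.

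We claim that $L_{ij}(a,b)$ $5\delta$-reaches $b$ at every state, and $5\delta$-reaches $a$ whenever both $i$ and $j$ weakly prefer $a$ to $b$.

If one of the two strictly prefers $b$, pay each of them $\delta$ for vetoing. Vetoing is strictly dominant for that agent, and is then the other's unique best reply.

Otherwise, let $\lambda_h=v_h(a)-v_h(b)\in[0,1]$ for $h=i,j$. Choose transfers that make agent $h$'s payoff equal to $v_h(b)+(\lambda_h+\delta)\hat U_h$. Here $\hat U_h$ equals a constant $\nu$ if he vetoes, zero if only his opponent vetoes, and his amplifier payoff otherwise.

- To reach $a$, use $U^+$ and $\nu=-\delta$. Vetoing is strictly dominated, so Lemma 1(c) applies.
- To reach $b$, use $U^-$ and $\nu=3\delta$. If both agents refrained from vetoing with positive probability, their conditional strategies would form an equilibrium of $U^-$. Refraining would then yield $\hat U_h\le2\delta<\nu$ in expectation. So one agent vetoes with probability one, and the other strictly prefers to veto as well.

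In both cases $|\hat U_h-p|\le3\delta$ and $|\hat U_h|\le2$, so the transfers are at most $5\delta$ in absolute value. This proves the claim.

Now apply Lemma 2 three times.

1. Combine $L_{12}(a,b)$, $L_{13}(a,b)$ and $L_{23}(a,b)$ into $P(a,b)$. This form $100\delta$-reaches $b$ at every state. It also $100\delta$-reaches $a$ whenever two of the three agents weakly prefer $a$.
2. Combine $P(a,b)$ and $P(b,a)$ into $S(a,b)$. At any state, two agents weakly prefer the same endpoint, say $a$. Then both forms reach $a$, and $P(a,b)$ reaches $b$. So $S(a,b)$ $2000\delta$-reaches both endpoints at every state. Its outcomes lie in $[a,b]$.
3. Fix any lottery $x$, and combine the forms $S(f(k),x)$ for $k\in\Theta$. The result $40000\delta$-reaches every $f(k)$ at every state.

The number of messages is $O((\log(1/\delta))^{27\cdot8\cdot|\Theta|^3})$. Rescaling $\delta$ completes the proof. ∎

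### A.4 Proof of Theorem 2

We use standard facts on the dimension and triangulation of semialgebraic sets (Bochnak, Coste and Roy, 1998), together with two theorems.

- **Browder (1960).** If $X\subset\mathbb R^n$ is nonempty, compact and convex and $F:[0,1]\times X\to X$ is continuous, then $\{(s,x):F(s,x)=x\}$ has a connected subset meeting both $s=0$ and $s=1$.
- **Milnor (1964).** A subset of $\mathbb R^n$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{n-1}$ connected components.

Take an implementing mechanism with message sets $M_i$, and work at the state with common utility $v$. Normalize $\min v=0$, and let $p(m)\in[0,1]$ be the utility of the lottery chosen at $m$. Every equilibrium has $p=0$. Some profile $m^*$ has $p(m^*)\ge\kappa$, where $\kappa>0$ depends only on $v$ and $f$. Let $U_i$ be agent $i$'s payoff, so that $|U_i-p|\le\tau$. Put
$$\mu=\sum_i|M_i|,\qquad N=(6I)^{2\mu+I+1},\qquad\eta=\frac1{4IN}.$$
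For a mixed profile $x$ and a number $s$, write $\sigma_i=(1-\eta s)x_i+\eta s\,m_i^*$.

**A curve of equilibria.** Let $Z$ be the set of $(a,b,\pi,s)\in\mathbb R^\mu\times\mathbb R^\mu\times\mathbb R^I\times\mathbb R$ satisfying
$$\sum_{m\in M_i}a_{im}^2=1,\qquad a_{im}b_{im}=0\qquad\text{for all }i\text{ and }m\in M_i.$$
It has dimension $\mu+1$. Set $x_{im}=a_{im}^2$. For $\beta\in\mathbb R^\mu$, let $Z_\beta\subset Z$ be defined by
$$U_i(m,\sigma_{-i})+\beta_{im}+b_{im}^2=\pi_i\qquad\text{for all }i\text{ and }m\in M_i.$$
The sets $Z_\beta$ are the fibers of a polynomial map $Z\to\mathbb R^\mu$. Hence $\dim Z_\beta\le1$ for a dense set of $\beta$. Fix such a $\beta$ with $\|\beta\|_\infty\le\tau$.

For $s\in[0,1]$, the equations say that each $x_i$ is a best reply to $\sigma_{-i}$ when message $m$ carries the bonus $\beta_{im}$. Conversely, any such $(s,x)$ lifts continuously to $Z_\beta$ by taking nonnegative square roots. Browder's theorem, applied to Nash's fixed-point map, gives a connected subset of $Z_\beta\cap\{0\le s\le1\}$ meeting $s=1$ and $s=0$. This semialgebraic set therefore contains an injective, piecewise smooth, semialgebraic arc from $s=1$ to $s=0$.

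Consider $s$, or any $x_{im}$, as a function on $Z_\beta$. All but finitely many of its level sets are finite. The defining equations have degree at most $3I$, so by Milnor's theorem each finite level set has at most $N$ points. On the arc these functions take values in $[0,1]$. Each of them therefore has total variation at most $N$ along it.

**Utility along the arc.** By multilinearity,
$$dp(\sigma)=(1-\eta s)\sum_{i,m}p(m,\sigma_{-i})\,dx_{im}+\eta\sum_i\big[p(m_i^*,\sigma_{-i})-p(x_i,\sigma_{-i})\big]\,ds.$$

In the first sum, $dx_{im}=2a_{im}\,da_{im}$ vanishes unless $b_{im}=0$. In that case $|p(m,\sigma_{-i})-\pi_i|\le2\tau$. Since $\sum_m dx_{im}=0$, the first sum is at most $2\tau\sum_{i,m}|dx_{im}|$ in absolute value.

Each bracket in the second sum is at most $4\tau$, because $x_i$ is a best reply. It is at least $-2p(\sigma)$, because $p\ge0$ and $p(\sigma)\ge(1-\eta)p(x_i,\sigma_{-i})$.

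Let $P$ be the maximum of $p(\sigma)$ on the arc. The total variation of $p(\sigma)$ is thus at most
$$2\tau\mu N+I\eta N(2P+4\tau)=\frac P2+\tau(2\mu N+1).$$
At $s=1$ we have $p(\sigma)\ge\kappa\eta^I$, so $P\ge\kappa\eta^I$. The endpoint at $s=0$ is therefore an equilibrium of the game with bonuses $\beta$ at which
$$p\ge\tfrac12\kappa\eta^I-\tau(2\mu N+1).$$

Let $\beta\to0$ and pass to a convergent subsequence. The original game then has an equilibrium satisfying the same inequality. Since $p=0$ there,
$$\tau\ge\frac{\kappa}{2(4IN)^I(2\mu N+1)}\ge\kappa e^{-C\mu},$$
where $C$ depends only on $I$. Hence $\mu\ge C^{-1}\ln(\kappa/\tau)$. ∎

### A.5 Proof of Proposition 1

For the lower bound, we apply Jackson's idea of restricting the message sets at a sequence of scales. Take an implementing mechanism with $\mu$ messages in total, and work at $\theta'$. Normalize $v_i(c)=v_i(d)=0$, and let $p(m)$ be the probability of $\{a,b\}$. There is $\kappa\in(0,1]$, depending only on the utilities, such that each agent's utility from the lottery lies between $\kappa p$ and $p$.

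For a message $r$ of either agent, let $h(r)$ be the largest value of $p$ at a profile containing $r$. For each positive value $\lambda$ taken by $h$, put
$$S_\lambda=\{r:h(r)\ge\lambda\},\qquad B_\lambda=\sum_{r\in S_\lambda}\frac1{h(r)}.$$
Every $r\in S_\lambda$ attains $h(r)$ against a message in $S_\lambda$. Any mixed strategy $y$ supported in $S_\lambda$ has $y(r)h(r)\ge1/B_\lambda$ for some $r$. So in an equilibrium of the game restricted to $S_\lambda$, each agent gets at least $\kappa/B_\lambda-\tau$.

Suppose that $B_\lambda\le\kappa/(4\tau)$. This payoff is then at least $3\kappa/(4B_\lambda)>\tau$, so $\{a,b\}$ has positive probability. The restricted equilibrium therefore cannot be an equilibrium of the whole game. Some $r\notin S_\lambda$ is a profitable deviation, which requires $h(r)>\kappa/(2B_\lambda)$.

Consequently, if the next lower value of $h$ adds $j$ messages to $S_\lambda$, it multiplies $B_\lambda$ by at most $1+2j/\kappa\le(1+2/\kappa)^j$.

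Since $a$ is an outcome of the mechanism, we can start at $\lambda=1$, where $B_1=|S_1|\le(1+2/\kappa)^{|S_1|}$. The process stops only when $B_\lambda>\kappa/(4\tau)$. Thus $(1+2/\kappa)^\mu>\kappa/(4\tau)$. ∎
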